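# Non-normal densities with normal scale bandwidth matrices for derivatives of every order

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the $r$th derivative of a normal density with variance $\mathbf\Sigma$ is estimated with the normal kernel, the unconstrained bandwidth matrix that minimizes the asymptotic mean integrated squared error (AMISE) is an explicit multiple of $\mathbf\Sigma$. We ask whether a non-normal density can have these optimal matrices for all $r$. Among densities with square integrable derivatives of all orders, the answer is no if $\mathbf\Sigma$ is a multiple of the identity, and yes for every other positive definite $\mathbf\Sigma$. In the latter case we construct smooth non-normal densities whose AMISE equals that of the normal density for every derivative order, sample size, second order kernel and bandwidth matrix. For suitable $\mathbf\Sigma$ in high dimensions, they can be nearly singular with respect to every normal density. No example is a finite normal mixture, or is bounded by a multiple of a normal density with variance $\mathbf\Sigma$.

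*Keywords:* asymptotic mean integrated squared error, characterization of normality, interpoint distance, normal scale rule, unconstrained bandwidth matrices.

## 1 Introduction

The simplest way to choose the bandwidth of a kernel estimator is to use the one that would be optimal for normal data (Silverman, 1986). Chacón, Duong and Wand (2009) obtained this normal scale rule for multivariate density derivatives of arbitrary order, with unconstrained bandwidth matrices. They also used the AMISE of the normal density to measure what is lost by constraining the bandwidth. Normal scale formulas have since served to initialize more refined selectors, see Chacón and Duong (2013, 2018).

It is natural to ask for which densities the rule is exactly right. One derivative order imposes only $d(d+1)/2$ equations on a $d$-variate density, so the question becomes substantial only when a formula for all orders is available. Successive derivatives probe ever finer features of the density, and we might expect that a departure from normality must eventually change an optimal bandwidth. We have not found this converse problem in the literature.

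We show that the expectation is correct precisely when the variance is a multiple of the identity. For any other positive definite variance, however close to spherical, there is a non-normal density which shares with the normal its optimal bandwidths, and even its entire AMISE functions, for derivatives of all orders. The spherical case is a short application of classical results. Our main contribution is the construction in the non-spherical case, which has no univariate counterpart.

In Section 2 we formulate the problem and settle the spherical case. Section 3 contains the main theorem and its consequences for asymptotic and exact errors. In Section 4 we show that two familiar families, normal mixtures and bounded perturbations of the normal, contain no examples. Section 5 is a discussion.

## 2 Normal scale densities

Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from a density $f$ on $\mathbb R^d$, and let $\mathsf D^{\otimes r}f$ be the vector of all $d^r$ partial derivatives of order $r$. Its kernel estimator is $n^{-1}\sum_{j}\mathsf D^{\otimes r}K_{\mathbf H}(x-\mathbf X_j)$, where $K_{\mathbf H}(x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}x)$. We write $\mathrm{MISE}_r(\mathbf H;f)$ for its mean integrated squared Euclidean error, and $\phi_{\mathbf\Sigma}$ for the centred normal density with variance $\mathbf\Sigma$. Our assumptions are as follows.

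**(A1)** $\mathbf H$ and $\mathbf\Sigma$ are symmetric positive definite matrices of order $d$.

**(A2)** $f$ is an infinitely differentiable density, and $f$ and all its partial derivatives are square integrable.

**(A3)** $K$ is a symmetric density with $\int xx^TK(x)dx=m_2(K)\mathbf I_d$, whose partial derivatives up to order $r$ are square integrable.

For an integrable function $p$, let $\psi_p(t)=\int e^{it^Tx}p(x)dx$. Throughout we put

$$g=|\psi_f|^2,\qquad q(t)=t^T\mathbf\Sigma t,\qquad g_0=e^{-q}.$$

Thus $g$ is the characteristic function of $\mathbf X_1-\mathbf X_2$, and $g=g_0$ when $f=\phi_{\mathbf\Sigma}$. Applying Parseval's identity, in the manner of Watson and Leadbetter (1963), to Theorems 1 and 2 of Chacón, Duong and Wand (2009) gives

$$\mathrm{MISE}_r(\mathbf H;f)=(2\pi)^{-d}\int\|t\|^{2r}\Big[\{1-\psi_K(\mathbf H^{1/2}t)\}^2g(t)+n^{-1}\psi_K(\mathbf H^{1/2}t)^2\{1-g(t)\}\Big]dt,\tag{1}$$

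$$\mathrm{AMISE}_r(\mathbf H;f)=(2\pi)^{-d}\int\|t\|^{2r}\Big[\tfrac14m_2(K)^2(t^T\mathbf Ht)^2g(t)+n^{-1}\psi_K(\mathbf H^{1/2}t)^2\Big]dt.\tag{2}$$

Their Theorem 6 states that, for the normal kernel and $f=\phi_{\mathbf\Sigma}$, the minimizer of (2) is

$$\mathbf H_{\mathrm{NS},r}=\Big\{\frac{4}{(d+2r+2)n}\Big\}^{2/(d+2r+4)}\mathbf\Sigma.\tag{3}$$

We call $f$ a *normal scale density for* $\mathbf\Sigma$ if it satisfies (A2) and, with the normal kernel, $\mathbf H_{\mathrm{NS},r}$ minimizes $\mathrm{AMISE}_r(\cdot\,;f)$ over all positive definite matrices for every $r=0,1,2,\dots$. By homogeneity this property does not depend on $n$. No moments of $f$ are assumed.

Integrals with respect to $du$ are taken over the uniform distribution on the unit sphere. All proofs are in the Appendix.

**Theorem 1.** *Assume (A1), and let $f$ be a normal scale density for $\mathbf\Sigma$. Then*

$$\int q(u)\,uu^T\{g(\rho u)-g_0(\rho u)\}\,du=\mathbf 0\qquad\text{for all }\rho\in\mathbb R,\tag{4}$$

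*and $f$ has variance $\mathbf\Sigma$. If $\mathbf\Sigma$ is a multiple of $\mathbf I_d$, then $f$ is normal.*

The last assertion rests on the fact that a Gaussian function is extremal among non-negative, positive definite functions. This is a known consequence of the uncertainty principle of Hardy (1933), see Proposition 4.1 of Jaming, Matolcsi and Révész (2009). The assertion is in the same spirit as the characterizations of normality through the sample variance by Ruben (1974) and Bondesson (1977).

## 3 Non-spherical variance matrices

For continuous functions $F$ and $G$ on $\mathbb R^d$, we write $F\sim_kG$ if

$$\int Q(u)\{F(\rho u)-G(\rho u)\}\,du=0$$

for every $\rho>0$ and every polynomial $Q$ of degree at most $k$. On each sphere, (2) integrates $g$ against a polynomial of degree four. So the AMISE is unchanged if $g$ is replaced by a function related to it by $\sim_4$. The difficulty is to find such a function which is again the squared modulus of a characteristic function.

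**Theorem 2.** *Assume (A1), with $\mathbf\Sigma$ not a multiple of $\mathbf I_d$, and let $k\ge4$ be even. There is a non-normal density $f$ such that*

*(a) $f$ is strictly positive and belongs to the Schwartz class, so it satisfies (A2);*

*(b) $f$ and $\phi_{\mathbf\Sigma}$ have the same moments up to order $k$;*

*(c) $g\sim_kg_0$.*

The density has to depend on $k$. If (c) held for all $k$ then $g=g_0$, and $f$ would be normal by the theorem of Cramér (1936).

**Corollary 1.** *Assume (A1) and (A3), and let $f$ satisfy (a)–(c) of Theorem 2. For every $r\ge0$ and $n\ge1$:*

*(i) $\mathrm{AMISE}_r(\mathbf H;f)=\mathrm{AMISE}_r(\mathbf H;\phi_{\mathbf\Sigma})$ for all $\mathbf H$.*

*(ii) If $K$ is spherically symmetric, then $\mathrm{MISE}_r(h^2\mathbf I_d;f)=\mathrm{MISE}_r(h^2\mathbf I_d;\phi_{\mathbf\Sigma})$ for all $h>0$.*

*(iii) If $K$ is the normal kernel, then $|\mathrm{MISE}_r(\mathbf H;f)-\mathrm{MISE}_r(\mathbf H;\phi_{\mathbf\Sigma})|\le C(\operatorname{tr}\mathbf H)^{k/2+1}$, where $C$ does not depend on $n$ or $\mathbf H$.*

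*Moreover, $\|\mathbf X_1-\mathbf X_2\|$ has the same distribution under $f$ as under $\phi_{\mathbf\Sigma}$.*

By (i), the minimal errors and asymptotic relative efficiencies in Section 4 of Chacón, Duong and Wand (2009) hold without change for these non-normal densities. Combining (i) with Theorem 1 answers our question.

**Corollary 2.** *Assume (A1). Every normal scale density for $\mathbf\Sigma$ is normal if and only if $\mathbf\Sigma$ is a multiple of $\mathbf I_d$.*

The closest earlier work that we know concerns the recovery of an object from the distribution of its interpoint distances, which corresponds to $\sim_0$. Mallows and Clark (1970) found non-congruent convex polygons that cannot be told apart in this way, and Mémoli and Needham (2022) gave examples among curves and surfaces. In the positive direction, Boutin, King and Walther (2021) showed that generic mixtures of normal densities with identity variance are determined, within that family, up to a rigid motion. Theorem 2 shows that no non-spherical normal density is determined among all densities. This remains true when any finite number of angular harmonics of $g$ is supplied as well.

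In a fixed dimension, our construction gives densities close to $\phi_{\mathbf\Sigma}$. In high dimensions they can be far from all normal densities.

**Corollary 3.** *Fix $\lambda_1>\lambda_2>0$ and an even $k\ge4$. There is $\beta<1$ with the following property. If $d$ is even and $\mathbf\Sigma$ has the eigenvalues $\lambda_1$ and $\lambda_2$, each with multiplicity $d/2$, then $f$ in Theorem 2 can be chosen so that $\int\min(f,\gamma)\le\beta^d$ for every $d$-variate normal density $\gamma$.*

## 4 Normal mixtures and bounded perturbations

Exact error calculations are usually carried out on normal mixtures. The usual way to meet a set of constraints near the normal density is to take $\phi_{\mathbf\Sigma}(1+\varepsilon p)$ with $p$ bounded. Neither can produce the densities of Section 3.

**Theorem 3.** *Assume (A1), and let $f$ be a normal scale density for $\mathbf\Sigma$. Then $f$ is normal if either*

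*(a) $f$ is a finite mixture of normal densities, or*

*(b) $f\le C\phi_{\mathbf\Sigma}(\cdot-\mu)$ for some $C>0$ and $\mu\in\mathbb R^d$.*

Accordingly, the density we construct has a heavier tail than $\phi_{\mathbf\Sigma}$ along a minor principal axis. There it decays at a Gaussian rate corresponding to a variance slightly below that of a major axis. A spherical variance leaves no room for such a tail.

## 5 Discussion

The AMISE functions of all derivative orders, taken together, do not determine a multivariate density, even if that density is normal. Corollary 2 also shows that the outcome depends on the coordinates. If $\mathbf X$ has a non-normal density from Theorem 2, the normal scale rule is AMISE-optimal at every order for $\mathbf X$. For the sphered vector $\mathbf\Sigma^{-1/2}\mathbf X$ it fails at some order. This is possible because, for $r\ge1$, the Euclidean error of a derivative is not affine invariant.

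Our proof gives no useful numerical value for the size of the perturbation, and we do not know how far from normal a normal scale density can be in a fixed dimension. We also do not know whether a non-normal one can be log-concave.

## A Appendix: Proofs

### A.1 Proof of the results in Section 2

Cramér's theorem states that if a sum of two independent random variables is normal, then so is each summand. Applied to projections, it shows that $g=g_0$ implies that $f$ is normal. We also need a version of Hardy's principle.

**Lemma 1.** *Let $\lambda>0$, and let $p\colon\mathbb R\to\mathbb C$ be measurable with $|p(y)|\le Ce^{-y^2/(4\lambda)}$. If $\int|\psi_p(t)|e^{\lambda t^2}(1+|t|)^{-N}dt<\infty$ for some $N\ge0$, then $\psi_p(t)=\psi_p(0)e^{-\lambda t^2}$.*

*Proof.* Since $|ty|\le\lambda t^2+y^2/(4\lambda)$,

$$\iint|p(y)\psi_p(t)|\,e^{|ty|}(1+|t|+|y|)^{-N-2}\,dt\,dy<\infty.$$

Theorem 1.1 of Bonami, Demange and Jaming (2003) states that a square integrable function with this property is a polynomial times $e^{-ay^2}$, for some $a>0$. Unless $p=0$, our two hypotheses give $a\ge1/(4\lambda)$ and $a\le1/(4\lambda)$ respectively. The first then forces the polynomial to be constant. □

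#### A.1.1 Proof of Theorem 1

We first check that (3) is optimal for $\phi_{\mathbf\Sigma}$ among all matrices, since the calculation in Chacón, Duong and Wand (2009) is made along multiples of $\mathbf\Sigma$. Let $\nu=r+d/2$ and $y=u^T\mathbf Hu/q(u)$. In polar coordinates, the radial integral in (2) in the direction $u$ is

$$\tfrac12\Gamma(\nu)q(u)^{-\nu}\{\tfrac14\nu(\nu+1)y^2+n^{-1}y^{-\nu}\}.$$

This is smallest when $y^{\nu+2}=2/\{(\nu+1)n\}$. The matrix (3), and no other, achieves this in every direction.

So the gradient of (2) in $\mathbf H$ vanishes at $\mathbf H_{\mathrm{NS},r}$ for both $f$ and $\phi_{\mathbf\Sigma}$. Subtracting gives

$$\int\|t\|^{2r}q(t)\,tt^T\{g(t)-g_0(t)\}\,dt=\mathbf0,\qquad r=0,1,\dots.$$

For $a\in\mathbb R^d$, take the images under $t\mapsto\|t\|^2$ of the positive measures $q(t)(a^Tt)^2g(t)dt$ and $q(t)(a^Tt)^2g_0(t)dt$. They have the same moments, and the second has an exponential moment, so they are equal. Comparing their densities, which are continuous on $(0,\infty)$, gives (4).

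Let $\mathbf Y=\mathbf X_1-\mathbf X_2$, and let $\mathbf U$ be an independent unit vector with distribution proportional to $q(u)du$. The trace of (4) says that $\mathbf U^T\mathbf Y$ has the same characteristic function as in the normal case, so it has finite variance. As $\mathbb E\,\mathbf U\mathbf U^T$ is positive definite, $\mathbf Y$ and hence $\mathbf X_1$ have finite second moments.

Put $\mathbf E=\operatorname{Var}\mathbf X_1-\mathbf\Sigma$. The term of order $\rho^2$ in (4) gives $\int q(u)uu^T(u^T\mathbf Eu)du=\mathbf0$. Multiplying by $\mathbf E$ and taking the trace yields $\int q(u)(u^T\mathbf Eu)^2du=0$, so $\mathbf E=\mathbf0$.

Finally let $\mathbf\Sigma=\lambda\mathbf I_d$. Then $\mathbf U$ is uniform and $\mathbf U^T\mathbf Y$ is $N(0,2\lambda)$. For a Borel subset $B$ of the sphere, the function

$$\rho\mapsto\int_Bg(\rho u)\,du=\mathbb E\{1_B(\mathbf U)e^{i\rho\mathbf U^T\mathbf Y}\}$$

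lies between $0$ and $e^{-\lambda\rho^2}$. It is also the transform of a positive measure bounded above by the $N(0,2\lambda)$ law. By Lemma 1 it equals $e^{-\lambda\rho^2}\int_Bdu$. Since $B$ is arbitrary and $g$ is continuous, $g=g_0$. □

### A.2 Proof of the results in Section 3

The relation $\sim_k$ is linear. It is preserved by rotations, dilations and multiplication by radial functions. Also, $F\sim_{k+j}G$ implies $QF\sim_kQG$ for any polynomial $Q$ of degree at most $j$.

The main work is in the plane. We put $m=k/2$ and

$$t=\rho(\cos\theta,\sin\theta),\qquad s=\rho^2/2,\qquad G_b(t)=e^{-bs\cos2\theta}=e^{-b(t_1^2-t_2^2)/2}.$$

Here $\sim_k$ means equality of the Fourier coefficients in $\theta$ up to order $k$, on every circle. Note that $G_bG_{b'}=G_{b+b'}$.

After rescaling, the normal characteristic function is $e^{-cs}G_1$ with $c>1$. We add three terms to $G_1$. The first has no linear effect modulo $\sim_k$, and supplies a positive tail (Lemma 2). The second cancels the fastest growing part of the square of the first, and leaves a positive deficit (Lemma 3). The third is imaginary, and its squared modulus fills that deficit exactly (Lemma 4). Filling a positive deficit with squares of oscillating terms is an idea familiar from Nash (1954).

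#### A.2.1 Auxiliary results

For $a\ge0$, let $\mathcal L_a$ be the space of functions $\int e^{-ws}d\mu(w)$, where $\mu$ is a finite real signed measure on $[-a,a]$. It is a Banach space under the total variation norm of $\mu$, which we denote $\|\cdot\|_*$. We have $\mathcal L_a\mathcal L_b\subset\mathcal L_{a+b}$ and $\|AB\|_*\le\|A\|_*\|B\|_*$.

Let $\mathcal L_a^\infty$ be the subspace for which $\mu$ has a density that is infinitely differentiable on $\mathbb R$. By integration by parts, it is closed under multiplication by $s$.

Let $\mathcal E_a$ be the real linear span of the functions

$$Q(t)\int e^{-(w_1t_1^2+w_2t_2^2)/2}\,d\mu(w_1,w_2),$$

where $Q$ is a real polynomial in $t_1^2,t_2^2$ and $\mu$ is a finite real signed measure on $[-a,a]^2$. Then $\mathcal L_a\subset\mathcal E_a$, $G_b\in\mathcal E_{|b|}$ and $\mathcal E_a\mathcal E_b\subset\mathcal E_{a+b}$. Direct differentiation shows that $G_1\mathcal E_a$ is closed under $\partial_\theta^2$.

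An element of $\mathcal E_a$ contains only the harmonics $\cos2j\theta$. The exponent above is $-s(w_1\cos^2\theta+w_2\sin^2\theta)$, so each Fourier coefficient is a finite sum of powers of $s$ times elements of $\mathcal L_a$. Consequently,

$$\kappa\in\mathcal L_b^\infty,\ F\in\mathcal E_a\quad\Longrightarrow\quad\kappa F\sim_k\sum_{j=0}^mF_j(s)\cos2j\theta\ \text{ for some }F_j\in\mathcal L_{a+b}.\tag{5}$$

Define

$$P=G_1^{-1}\prod_{j=0}^m(\partial_\theta^2+4j^2)\,G_1.$$

This is a real polynomial in $t_1^2,t_2^2$. The operator annihilates the harmonics of $G_1$ up to order $k$, so

$$G_1P\sim_k0.\tag{6}$$

**Lemma 2.** *Let $N$ be a positive even integer, and let $v_\sigma$ be the function with transform $\rho^{2N}Pe^{-\sigma s}$. For each compact $J\subset(2,\infty)$ there is $x_*$ such that $v_\sigma(x)\ge\phi_{\sigma\mathbf I_2}(x)$ whenever $\sigma\in J$ and $|x_2|\ge x_*$.*

*Proof.* We have $G_1^{-1}\partial_\theta(G_1F)=(\partial_\theta+2t_1t_2)F$. Under Fourier inversion this operator becomes $x_1\partial_2-x_2\partial_1-2\partial_1\partial_2$. For a polynomial $p$, it maps $p\,\phi_{\sigma\mathbf I_2}$ to $(\Lambda p)\phi_{\sigma\mathbf I_2}$, where

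$$\Lambda=-x_2T+\{(1+2/\sigma)x_1-2\partial_1\}\partial_2,\qquad T=(1-2/\sigma)\partial_1+2\sigma^{-2}x_1.$$

As $N$ is even, it follows that $v_\sigma=\Delta^N(p_\sigma\phi_{\sigma\mathbf I_2})$, where $\Delta$ is the Laplacian and $p_\sigma=\prod_{j=0}^m(\Lambda^2+4j^2)1$.

The polynomial $p_\sigma$ has degree at most $k+2$ in each variable, and its coefficient of $x_2^{k+2}$ is $T^{k+2}1$. Since $\sigma>2$, both coefficients of $T$ are positive. Hence $T^{k+2}1$ is an even polynomial in which $1,x_1^2,\dots,x_1^{k+2}$ all have positive coefficients. Uniformly on $J$, it is at least a positive constant times $(1+|x_1|)^{k+2}$.

For $|x_2|\ge1$, $p_\sigma$ and all its derivatives are $O\{(1+|x_1|)^{k+2}|x_2|^{k+2}\}$. By Leibniz's rule, $v_\sigma/\phi_{\sigma\mathbf I_2}-\sigma^{-2N}\|x\|^{2N}p_\sigma$ is a sum of these functions multiplied by polynomials of degree less than $2N$. Therefore

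$$\frac{v_\sigma(x)}{\phi_{\sigma\mathbf I_2}(x)}=\sigma^{-2N}\|x\|^{2N}x_2^{k+2}\,(T^{k+2}1)(x_1)\,\{1+O(|x_2|^{-1})\},$$

uniformly in $x_1\in\mathbb R$ and $\sigma\in J$. This tends uniformly to infinity with $|x_2|$. □

**Lemma 3.** *Let $3/2\le a<2$. There are $R_a,\widetilde R_a\in\mathcal L_1^\infty$, with $\|\widetilde R_a\|_*<0.7$, such that for every real polynomial $Q$ in $t_1^2,t_2^2$, each of*

$$Q\,(e^{-as}-R_a)\qquad\text{and}\qquad Q\,(2\cosh as-\widetilde R_a)$$

*is related by $\sim_k$ to an element of $G_1\mathcal E_{a-1}$.*

*Proof.* Integrating first over $z_2$ gives the following form of Archimedes' projection theorem:

$$\frac{\sinh as}{s}=\frac1{2\pi}\int_{\|z\|<a}\frac{e^{-sz_1}}{(a^2-\|z\|^2)^{1/2}}\,dz_1dz_2.$$

Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $a>1$, let $S_a(s)$ be the right hand side with the factor $\chi(\|z\|)$ inserted. Integrating out $z_2$ shows that $S_a$ and $\partial_aS_a$ belong to $\mathcal L_1^\infty$.

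Let a bar denote the mean over $\theta$. Polar coordinates for $z$ give

$$\frac{\sinh as}{s}-S_a=\overline{Z_a},\qquad Z_a=a\int_0^1\{1-\chi(a\tau)\}\,G_{a\tau}\,\frac{\tau\,d\tau}{(1-\tau^2)^{1/2}}.$$

Only values $a\tau\in[1/2,a]$ contribute. For these, $G_{a\tau}=G_1G_{a\tau-1}$ with $|a\tau-1|\le a-1$, because $a\ge3/2$. So $Z_a$ and $\partial_aZ_a$ belong to $G_1\mathcal E_{a-1}$.

Put $\widetilde R_a=2\partial_aS_a$ and $R_a=\partial_aS_a-sS_a$. Differentiating the last identity in $a$, we obtain

$$2\cosh as-\widetilde R_a=\overline{2\partial_aZ_a},\qquad e^{-as}-R_a=\overline{\partial_aZ_a-sZ_a}.$$

For any $Z\in G_1\mathcal E_{a-1}$ and any $M\ge1$,

$$\overline Z\sim_{2M}\prod_{j=1}^M\{1+\partial_\theta^2/(4j^2)\}Z\in G_1\mathcal E_{a-1}.$$

We take $2M\ge k+\deg Q$ and multiply by $Q$. Lastly,

$$\|\widetilde R_a\|_*\le2\int_0^1\frac{ab\,db}{(a^2-b^2)^{3/2}}=2\Big\{\frac a{(a^2-1)^{1/2}}-1\Big\}\le\frac6{\sqrt5}-2<0.7.\qquad\square$$

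**Lemma 4.** *Let $b>0$, and let $R\in\mathcal L_{2b}$ with $\|R\|_*<1$. Then $2\cosh2bs+R=A^2+B^2$ for some $A,B\in\mathcal L_b$ of norm at most $2$.*

*Proof.* For $Z\in\mathcal L_{2b}$, split its measure between $[0,2b]$ and $[-2b,0)$. This gives $Z=e^{-bs}Z_++e^{bs}Z_-$, where $Z_\pm\in\mathcal L_b$ are linear in $Z$ and $\|Z_+\|_*+\|Z_-\|_*=\|Z\|_*$.

With $A=e^{-bs}+Z_+$ and $B=e^{bs}+Z_-$, the required identity becomes

$$Z=\tfrac12(R-Z_+^2-Z_-^2).$$

The right hand side maps the closed ball of radius $\|R\|_*$ in $\mathcal L_{2b}$ into itself, with Lipschitz constant at most $\|R\|_*<1$. It therefore has a fixed point in that ball. □

#### A.2.2 Proof of Theorem 2

First let $d=2$. After a rotation and a dilation, $\mathbf\Sigma=\operatorname{diag}(c+1,c-1)$ with $c>1$, so that $g_0=e^{-2cs}G_1^2$.

*Step 1: the ingredients.* Fix $0<\delta\le1/28$ with $5\delta<c-1$, and put

$$a=1-5\delta,\qquad b=1-7\delta.$$

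Then $3/2\le2b<2a<2$ and $c+a>2$. Let $\kappa(s)=\int e^{-ws}\zeta(w)dw$, where $\zeta$ is a smooth probability density supported in $[0,\delta]$. Thus $\kappa\in\mathcal L_\delta^\infty$.

Number the $4m$ triples $(j,\pm,\nu)$, with $1\le j\le m$ and $\nu\in\{1,2\}$, as $\ell=1,\dots,4m$. Define

$$Y_\ell(\theta)=\cos N_\ell\theta\pm\cos(N_\ell+2j)\theta,\qquad N_\ell=(4m+2)\ell+1.$$

All these frequencies are odd and exceed $k$. Frequencies belonging to different $\ell$ differ by more than $k$. So, on discarding harmonics above order $k$,

$$Y_\ell^2\sim_k1\pm\cos2j\theta,\qquad Y_\ell Y_{\ell'}\sim_k0\quad(\ell\ne\ell').\tag{7}$$

Choose an even $N$ such that $L=2N-1$ exceeds all the frequencies. Each $\rho^LY_\ell$ is then a homogeneous polynomial in $t$ of odd degree $L>k$.

Let $V=\rho^{2N}Pe^{-as}\in\mathcal E_a$. Lemma 3 provides $U_1,U_2\in\mathcal E_{2a-1}=\mathcal E_{1-10\delta}$ such that

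$$G_1U_1\sim_k\rho^2P^2(e^{-2as}-R_{2a}),\qquad G_1U_2\sim_k2\cosh2bs-\widetilde R_{2b}.\tag{8}$$

For $\eta,\varepsilon\in(0,1]$ and functions $A_\ell\in\mathcal L_b$ to be chosen, put

$$U=-\tfrac12(\eta^2U_1+U_2),\qquad W=\sum_\ell A_\ell(s)Y_\ell(\theta),$$

$$\Psi=G_1+\varepsilon\eta\,\kappa V+\varepsilon^2\kappa^2\rho^{2L}U+i\,\varepsilon\kappa\rho^LW.$$

We shall take $\psi_f=e^{-cs}\Psi$.

*Step 2: matching the harmonics.* Since $V^2=\rho^{2L+2}P^2e^{-2as}$,

$$|\Psi|^2-G_1^2=2\varepsilon\eta\kappa G_1V+\varepsilon^2\kappa^2\rho^{2L}\big\{W^2+2G_1U+\eta^2\rho^2P^2e^{-2as}+2\varepsilon\eta\kappa VU+\varepsilon^2\kappa^2\rho^{2L}U^2\big\}.$$

By (6), $G_1V\sim_k0$. In view of (8), we therefore have $|\Psi|^2\sim_kG_1^2$ provided that

$$W^2\sim_k2\cosh2bs-\widetilde R_{2b}-E,\tag{9}$$

where

$$E=\eta^2R_{2a}\rho^2P^2+2\varepsilon\eta\,\kappa VU+\varepsilon^2\kappa^2\rho^{2L}U^2.$$

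By (5), the Fourier coefficients of the three terms of $E$ lie in $\mathcal L_1$, $\mathcal L_{2-14\delta}$ and $\mathcal L_{2-18\delta}$ respectively. All three spaces are contained in $\mathcal L_{2b}$. Hence

$$E\sim_k\sum_{j=0}^mE_j\cos2j\theta,\qquad E_j\in\mathcal L_{2b},\qquad\|E_j\|_*\le C(\eta^2+\varepsilon),$$

with $C$ independent of $\eta$ and $\varepsilon$. Note that $E$ does not involve $W$.

Fix $\eta$ so small that $\|E_0\|_*+m\|E_j\|_*<0.3$ for all $j$ and all sufficiently small $\varepsilon$. Lemma 4 then gives $A_{(j,\pm,\nu)}\in\mathcal L_b$, of norm at most $2$, with

$$A_{(j,\pm,1)}^2+A_{(j,\pm,2)}^2=\frac1{2m}\big(2\cosh2bs-\widetilde R_{2b}-E_0\mp mE_j\big).$$

Multiply by $1\pm\cos2j\theta$, and sum over $j$ and the two signs. By (7), the result is (9).

*Step 3: positivity.* The function $e^{-cs}\Psi$ is in the Schwartz class, with even real part and odd imaginary part. So it is the transform of a real Schwartz function

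$$f=\phi_{\mathbf\Sigma}+\varepsilon(\eta v+e_\varepsilon),\qquad v=\int v_{c+a+w}\,\zeta(w)\,dw,$$

where $e_\varepsilon$ has transform $e^{-cs}(\varepsilon\kappa^2\rho^{2L}U+i\kappa\rho^LW)$.

We have $\kappa^2U\in\mathcal E_{1-8\delta}$ and $\kappa A_\ell\in\mathcal L_{1-6\delta}$. Thus $e_\varepsilon$ is a finite sum of fixed derivatives of signed mixtures of centred normal densities. Their variance matrices are diagonal, with entries in $[c-1,c+1-6\delta]$, and the mixing measures have total variation bounded uniformly in $\varepsilon$. With constants independent of $\varepsilon$, it follows that

$$|e_\varepsilon(x)|\le C(1+\|x\|)^C\exp\Big\{-\frac{\|x\|^2}{2(c+1-6\delta)}\Big\}.$$

The same bound holds for $|v|$, with $4\delta$ in place of $6\delta$. On the other hand, Lemma 2 gives $c_0>0$ such that

$$v(x)\ge c_0\exp\Big\{-\frac{\|x\|^2}{2(c+1-5\delta)}\Big\}\qquad\text{for }|x_2|\ge x_*.$$

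After enlarging $x_*$, independently of $\varepsilon$, we have $|e_\varepsilon|\le\eta v/2$ in this region. There $f>\phi_{\mathbf\Sigma}$.

In the strip $|x_2|\le x_*$, $\phi_{\mathbf\Sigma}$ is at least a positive constant times $\exp[-x_1^2/\{2(c+1)\}]$. So $|\eta v+e_\varepsilon|\le C'\phi_{\mathbf\Sigma}$ there, with $C'$ independent of $\varepsilon$. For small $\varepsilon$ we conclude that $f\ge\phi_{\mathbf\Sigma}/2$ everywhere.

Since $\Psi-G_1=O(\rho^L)$ at the origin and $L>k$, the function $f$ integrates to one and satisfies (b). It differs from $\phi_{\mathbf\Sigma}$ but has the same mean and variance, so it is not normal. Step 2 gives (c).

*Step 4: higher dimensions.* Suppose that $F\sim_kG$ on $\mathbb R^2$ and that $F'$ is continuous on $\mathbb R^{d-2}$. Then

$$F(t_1,t_2)F'(t_3,\dots,t_d)\sim_kG(t_1,t_2)F'(t_3,\dots,t_d).\tag{10}$$

Indeed, given the last $d-2$ coordinates of a uniform point on a sphere, the first two are uniform on a circle. Now diagonalize $\mathbf\Sigma$ so that its first two eigenvalues differ, and multiply the bivariate density above by the normal density of the remaining coordinates. □

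#### A.2.3 Proof of Corollaries 1 and 2

Parts (i) and (ii) of Corollary 1 follow on writing (2) and (1) in polar coordinates. In (iii) the difference is

$$(2\pi)^{-d}\int\|t\|^{2r}\{1-2e^{-y/2}+(1-n^{-1})e^{-y}\}\{g(t)-g_0(t)\}\,dt,\qquad y=t^T\mathbf Ht.$$

Expand the first expression in braces to degree $k/2$ in $y$. The polynomial part integrates to zero because $g\sim_kg_0$. The remainder is $O(y^{k/2+1})$, uniformly in $y\ge0$ and $n$, and $y\le\|t\|^2\operatorname{tr}\mathbf H$.

The spherical mean of $g$ is the characteristic function of $\|\mathbf X_1-\mathbf X_2\|$ times an independent uniform unit vector. This gives the last assertion of Corollary 1.

Corollary 2 follows from Theorems 1 and 2 and part (i). □

#### A.2.4 Proof of Corollary 3

Let $f_2$ be the bivariate density constructed for $\operatorname{diag}(\lambda_1,\lambda_2)$. In suitable orthonormal coordinates, take $f$ to be the product of $d/2$ copies of $f_2$. It satisfies (a) and (b), and repeated use of (10) gives (c).

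Let $\beta^2$ be the supremum of $\int(f_2\gamma_2)^{1/2}$ over bivariate normal densities $\gamma_2$. If $\beta=1$, then $f_2$ would be an $L_1$ limit of normal densities, and hence normal. So $\beta<1$.

A $d$-variate normal density $\gamma$ is the product of the conditional densities of successive pairs of coordinates, and each of these is normal. Integrating from the last pair to the first gives $\int\min(f,\gamma)\le\int(f\gamma)^{1/2}\le\beta^d$. □

### A.3 Proof of the results in Section 4

#### A.3.1 Proof of Theorem 3(a)

For a finite normal mixture, $g(t)=\sum_jw_j\exp(i\mu_j^Tt-t^T\mathbf S_jt)$, with $w_j>0$, $\sum_jw_j=1$ and $\mathbf S_j$ positive definite. The trace of (4) implies

$$\int q(t)e^{-z\|t\|^2}g(t)\,dt=\int q(t)e^{-z\|t\|^2}g_0(t)\,dt,\qquad z>0.\tag{11}$$

Put $\mathbf M_j=(\mathbf S_j+z\mathbf I_d)^{-1}$. The left hand side equals $\sum_jw_ja_j(z)e^{r_j(z)}$, where

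$$r_j=-\tfrac14\mu_j^T\mathbf M_j\mu_j,\qquad a_j=\pi^{d/2}|\mathbf M_j|^{1/2}\big\{\tfrac12\operatorname{tr}(\mathbf\Sigma\mathbf M_j)-\tfrac14\mu_j^T\mathbf M_j\mathbf\Sigma\mathbf M_j\mu_j\big\}.$$

Each $r_j$ is rational and vanishes at infinity. Each $a_j$ is algebraic and positive for large $z$. The right hand side of (11) is algebraic.

We recall the classical fact that exponentials of rational functions with non-constant differences are linearly independent over the algebraic functions. To see this, divide a shortest non-trivial relation by one of its terms and differentiate. The shorter relation so obtained must be trivial. This makes the exponential of a non-constant rational function algebraic, although it has an essential singularity.

If some $\mu_j\ne0$, then $r_j$ is non-constant, and the coefficients of the terms sharing this exponent must sum to zero. That contradicts their positivity for large $z$. So every $\mu_j$ vanishes.

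By Theorem 1, $\sum_jw_j\mathbf S_j=\operatorname{Var}\mathbf X_1=\mathbf\Sigma$. Jensen's inequality now gives $g\ge g_0$, and (11) forces $g=g_0$. □

#### A.3.2 Proof of Theorem 3(b)

Rotate so that $\mathbf\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$, and write $t=(t',t_d)$. The density of $\mathbf X_1-\mathbf X_2$ is at most $C^2\phi_{2\mathbf\Sigma}$. So, for fixed $t'$, $g(t',\cdot)$ is the transform of a function bounded in modulus by $C^2\phi_{2\lambda_d}$.

The trace of (4) gives, for $R\ge1$,

$$\int q(t)e^{(\lambda_d-R^{-2})\|t\|^2}g(t)\,dt=\int q(t)e^{(\lambda_d-R^{-2})\|t\|^2}g_0(t)\,dt=O(R^{d+2}).$$

As $0\le g\le1$, it follows that $\int_{\|t\|\le R}e^{\lambda_d\|t\|^2}g(t)dt=O(R^{d+2})$. Summing over dyadic shells,

$$\int e^{\lambda_d\|t\|^2}g(t)(1+\|t\|)^{-d-3}\,dt<\infty.$$

By Fubini's theorem, Lemma 1 applies for almost every $t'$. By continuity,

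$$g(t)=g(t',0)\,e^{-\lambda_dt_d^2}\qquad\text{for all }t.\tag{12}$$

This finishes the case $d=1$. For $d\ge2$, let $D(t')=g(t',0)-g_0(t',0)$, and for $z>0$ put

$$A(z)=\int e^{-z\|t'\|^2}D(t')\,dt',\qquad B(z)=\int q(t',0)e^{-z\|t'\|^2}D(t')\,dt',\qquad\tau(z)=\frac{\lambda_d}{2(z+\lambda_d)}.$$

By (4), $\int q(t)tt^Te^{-z\|t\|^2}\{g(t)-g_0(t)\}dt=\mathbf0$. Insert (12) and integrate over $t_d$. The last diagonal entry gives $B+3\tau A=0$, and the sum of the other diagonal entries gives $B'+\tau A'=0$.

Hence $2\tau A'+3\tau'A=0$, so $\tau^{3/2}A$ is constant. Letting $z\to\infty$ shows that $A=0$. By uniqueness of Laplace transforms, $g(\cdot,0)\sim_0g_0(\cdot,0)$ on $\mathbb R^{d-1}$.

The marginal density of the first $d-1$ coordinates inherits the bound in (b). So we can repeat the argument for (12), with the weight $1$ in place of $q$, and split off the factor $e^{-\lambda_{d-1}t_{d-1}^2}$. The integral $A$ then factorizes, and its vanishing passes directly to the next marginal. Continuing through all the coordinates gives $g=g_0$. □

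## References

Bonami, A., Demange, B. and Jaming, P. (2003) Hermite functions and uncertainty principles for the Fourier and the windowed Fourier transforms. *Rev. Mat. Iberoamericana* **19**, 23–55.

Bondesson, L. (1977) The sample variance, properly normalized, is $\chi^2$-distributed for the normal law only. *Sankhyā Ser. A* **39**, 303–304.

Boutin, M., King, K. and Walther, U. (2021) The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples. arXiv:2111.10834.

Chacón, J.E. and Duong, T. (2013) Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. *Electron. J. Stat.* **7**, 499–532.

Chacón, J.E. and Duong, T. (2018) *Multivariate Kernel Smoothing and Its Applications.* Boca Raton, Chapman & Hall/CRC.

Chacón, J.E., Duong, T. and Wand, M.P. (2009) Asymptotics for general multivariate kernel density derivative estimators. Working Paper 08-09, Centre for Statistical and Survey Methodology, University of Wollongong. Published in *Statist. Sinica* **21** (2011), 807–840. Numbering here follows the working paper.

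Cramér, H. (1936) Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* **41**, 405–414.

Hardy, G.H. (1933) A theorem concerning Fourier transforms. *J. London Math. Soc.* **8**, 227–231.

Jaming, P., Matolcsi, M. and Révész, S.G. (2009) On the extremal rays of the cone of positive, positive definite functions. *J. Fourier Anal. Appl.* **15**, 561–582.

Mallows, C.L. and Clark, J.M.C. (1970) Linear-intercept distributions do not characterize plane sets. *J. Appl. Probab.* **7**, 240–244.

Mémoli, F. and Needham, T. (2022) Distance distributions and inverse problems for metric measure spaces. *Stud. Appl. Math.* **149**, 943–1001.

Nash, J. (1954) $C^1$ isometric imbeddings. *Ann. of Math.* **60**, 383–396.

Ruben, H. (1974) A new characterization of the normal distribution through the sample variance. *Sankhyā Ser. A* **36**, 379–388.

Silverman, B.W. (1986) *Density Estimation for Statistics and Data Analysis.* London, Chapman & Hall.

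Watson, G.S. and Leadbetter, M.R. (1963) On the estimation of the probability density, I. *Ann. Math. Statist.* **34**, 480–491.
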